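\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\title{The Price of a Single Noise Level:\\
FLIPD Can Need Exponentially Small Noise in Latent Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FLIPD estimates local intrinsic dimension from a diffusion model at one noise level. It replaces the regression over noise levels used by its predecessor, LIDL, with a single derivative, and on large images it is run in the latent space of an autoencoder. We quantify the cost of combining these two steps. We assume exact scores, data that are uniform on a $d$-dimensional cube, and an encoder that multiplies distances by factors between $1$ and $K$. The regression then recovers $d$ at every point using noise no smaller than $(5K)^{-3d}$. In contrast, for all large $K$ we construct a smooth encoder, a single additive coupling layer, such that at \emph{every} noise level above $\exp(-cdK)$, FLIPD rounds to the wrong dimension on $99\%$ of the data. If $c$ may depend on $d$, the reported dimension can be made zero. We also prove that the exponent is optimal in $K$ up to a logarithm: for any such encoder, the negative log noise levels at which FLIPD rounds incorrectly form a set of expected length $\mathcal{O}(d^{11}K\log(2dK))$. This guarantee involves neither curvature nor the latent dimension.
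\end{abstract}

\section{Introduction}\label{sec:intro}

The \emph{local intrinsic dimension} (LID) of a datapoint is the dimension of the data manifold around it. It can be read from the rate at which the density of the data changes as Gaussian noise is added. LIDL \cite{lidl} measures this rate by a regression over several noise levels. Kamkari et al.\ \cite{flipd} observed that a diffusion model (DM) gives the instantaneous rate in closed form. Their estimator, FLIPD, needs only one noise level, which makes it cheap enough for Stable Diffusion \cite{rombach}.

Stable Diffusion models the output of an encoder, so FLIPD sees the data only after a nonlinear change of coordinates. Kamkari et al.\ argue that an invertible encoder leaves the dimension unchanged, and they evaluate all images at one fixed noise level. For smooth embeddings this is correct in the limit of zero noise \cite{leung}. However, learned scores are unreliable at very small noise, so it matters how soon the limit becomes visible. We ask: if the encoder distorts distances by at most a factor $K$, how far must the noise be lowered before \emph{some} noise level gives the right answer on most of the data?

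One might expect a power of $1/K$ to suffice, and for the regression it does. For FLIPD the answer is exponentially small in $K$. An encoder can arrange almost all of the data into tight clusters, then arrange each cluster into smaller clusters, and so on. Each generation adds only a constant to the distortion. The FLIPD curve is then too low at most noise levels and compensates with short, tall spikes. A regression integrates over the spikes, while a single evaluation usually misses them.

Our contributions, all for exact scores and data uniform on $[0,1]^d$, are:
$(i)$ constructing, for large $K$, a smooth encoder on which FLIPD fails for most of the data at every noise level above $e^{-cdK}$, which separates it exponentially from the regression it replaced;
$(ii)$ showing that the error can be any prescribed number of dimensions up to $d$, with $c$ depending on that number; and
$(iii)$ proving that, for fixed $d$, no encoder makes FLIPD fail on more than $\mathcal{O}(K\log 2K)$ octaves of noise below $1$ on average, so that the construction is nearly extremal.

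\section{Background and Related Work}\label{sec:background}

\subsection{LID Estimation in Latent Space}

\paragraph{Encoders} Let $U$ be uniform on $\Omega_d=[0,1]^d$. An \emph{encoder of distortion at most $K$} is a map $f:\Omega_d\to\R^D$ with
\begin{equation}\label{eq:encoder}
\|u-v\|\le\|f(u)-f(v)\|\le K\|u-v\|\qquad\text{for all }u,v\in\Omega_d.
\end{equation}
The constant $1$ on the left only fixes the unit of length in latent space. The encoded data $f(U)$ have LID $d$. The nonlinear benchmarks of \cite{flipd}, which pass uniform samples through a normalizing flow, have this form up to scaling.

\paragraph{FLIPD} Let $\varrho(\cdot,\delta)$ be the density of $f(U)$ plus Gaussian noise of standard deviation $\sigma=e^\delta$. By \cite[Section 3]{flipd}, the FLIPD estimate computed from the exact score is
\begin{equation}\label{eq:flipd}
F_f(u,\sigma):=D+\frac{\partial}{\partial\delta}\log\varrho\big(f(u),\delta\big).
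\end{equation}
The choice of DM affects only how $\sigma$ is converted to a diffusion time $t_0$, so we work with $\sigma$ throughout.

\paragraph{LIDL} The regression through the two noise levels $e^{-L}$ and $1$ returns
\begin{equation}\label{eq:lidl}
\overline F_f(u,L):=D+\frac{\log\varrho(f(u),0)-\log\varrho(f(u),-L)}{L}=\frac1L\int_{-L}^0F_f(u,e^\delta)\rd\delta.
\end{equation}
This is also the two-point case of the estimator in \cite[Section 3.2]{flipd}, which solves an ordinary differential equation and which FLIPD was designed to replace.

\subsection{What Is Known at Finite Noise}

\paragraph{Theory for FLIPD} Kamkari et al.\ proved that FLIPD converges to $d$ on affine subspaces, and Leung et al.\ \cite{leung} extended this to smooth submanifolds with continuous positive densities. Neither result gives a rate. Tempczyk et al.\ \cite{wiener} study the bias at positive noise. Seo et al.\ \cite{seo} bound it by $\mathcal{O}(\sigma^2)$ below a threshold, with constants depending on the reach and on higher derivatives, and they find the minimax rate for estimating \eqref{eq:flipd} from samples. Condition \eqref{eq:encoder} controls none of those constants. Schulte and R\"ugamer \cite{schulte} note that bi-Lipschitz layers preserve pointwise dimension, and show that nearest-neighbour estimates fail to track dimension through neural networks. We know of no earlier bound, in either direction, on the noise FLIPD needs as a function of distortion.

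\paragraph{Quantitative rectifiability} It is classical that Lipschitz maps are nearly affine, and bi-Lipschitz images nearly flat, at most locations and scales \cite{dorronsoro,jones,davidsemmes,hytonen}. The closest result to our upper bound is due to Chousionis, Garnett, Le and Tolsa \cite[Theorem 1.2]{cglt}. They characterize uniformly rectifiable measures by square integrability of the scale derivative of a Gaussian density, which is a weighted form of $F_f-d$. Their constant is not explicit. Arguments through Dorronsoro's theorem \cite{dorronsoro} start from the squared norm of the Jacobian, which already costs $K^2$. For the related square function of Jones on an $L$-bi-Lipschitz image, a recent bound along these lines is $L^{3d+4}$ \cite{quantifying}. That quantity differs from ours, which counts bad scales under the data distribution and for which we obtain the sharp power $K^1$ in every dimension.

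\paragraph{Borrowed ideas} Our construction develops the familiar fact that $n$ generations of the four-corner Cantor set \cite{garnett} lie on a curve of length $\mathcal{O}(n)$; see also \cite{jones}. Our upper bound uses Lipschitz truncation by maximal functions \cite{acerbi,hajlasz} and the log-determinant barrier from convex optimization \cite{nesterov}.

\section{Results}\label{sec:results}

We first record what the regression achieves. We then show that a single noise level can be exponentially worse, and finally that it cannot be much worse than that.

\subsection{The Regression Needs Only Polynomially Small Noise}

\begin{proposition}\label{prop:lidl}
For every encoder of distortion at most $K$, every $u\in\Omega_d$ and every $L>0$,
\[
|\overline F_f(u,L)-d|\le \frac{d\log(5K)}{L}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:lidl}.\end{proof}

This elementary bound is an explicit form of the argument behind LIDL. With $e^{-L}=(5K)^{-3d}$, rounding $\overline F_f$ gives $d$ at every point.

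\subsection{FLIPD Can Need Exponentially Small Noise}

Fooling FLIPD at one prescribed noise level is easy: it suffices to wrinkle the manifold at that scale. The next theorem gives one encoder that defeats every noise level in an exponentially large range.

\begin{theorem}[Lower Bound]\label{thm:lower}
For every integer $k\ge1$ and every $\eta\in(0,1)$ there is $c=c(k,\eta)>0$ with the following property. For all $d\ge k$ and $K\ge1/c$, there is a $C^\infty$ encoder $f(u)=(u,h(u))$, of distortion at most $K$ and with $D\le d/c$, such that
\[
\Prob\big(F_f(U,\sigma)\le d-k+\eta\big)\ge1-\eta\qquad\text{for every }\sigma\ge e^{-cdK}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

The encoder is the additive coupling layer $(u,z)\mapsto(u,z+h(u))$ of \cite{nice}, applied to zero-padded data, and a linear projection decodes it exactly. Its image is smooth, so FLIPD does converge to $d$ at every interior point \cite{leung}.

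With $k=1$ and $\eta=0.01$, the constant $c$ is universal, and at each noise level in the range FLIPD rounds incorrectly on $99\%$ of the data. With $k=d$ it reports dimension zero. The failure therefore affects rankings too: at small noise levels in the range, most of the encoded cube is ranked below the interior of a straight segment. Taking the median of the FLIPD curve does not help. For any fixed grid in the range, Markov's inequality shows that the median is at most $d-k+\eta$ with probability at least $1-2\eta$.

The construction has three ingredients. Nesting $n$ generations of clusters costs distortion $\mathcal{O}(n)$, because each generation can devote a fraction of order $1/n$ of the mass to the connections between clusters. Different slabs of the cube use different scales, so their spikes never coincide. Finally, different groups of coordinates take turns, which lengthens the range by a factor of order $d$ without increasing the distortion.

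\subsection{The Lower Bound Is Nearly Optimal in the Distortion}

Write $\nabla f$ for the Jacobian, which exists almost everywhere, and $\|\cdot\|_*$ for the sum of singular values.

\begin{theorem}[Upper Bound]\label{thm:upper}
There is a universal constant $C$ such that, for every encoder $f:\Omega_d\to\R^D$ of distortion at most $K$ and every $\eta\in(0,1)$,
\[
\int_{-\infty}^0\Prob\big(|F_f(U,e^\delta)-d|>\eta\big)\rd\delta
\le C\,\frac{d^{10}}{\eta^8}\,\log\Big(\frac{2dK}{\eta}\Big)\,\E\|\nabla f(U)\|_*
\le C\,\frac{d^{11}}{\eta^8}\,K\log\Big(\frac{2dK}{\eta}\Big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

The proof follows the averages of $\nabla f$ over shrinking cubes, which form a martingale. We charge its increments to a convex potential that grows only linearly. The resulting control is too weak to make $f$ nearly affine on the preimage of a latent ball, since it allows large shears within the manifold. It does make the \emph{distribution} of $f(U)$ nearly flat there, and FLIPD depends on nothing else.

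To compare the two bounds, let $L^*(d,K)$ be the infimum of those $L$ such that every encoder of distortion at most $K$, into any latent dimension, has some $\sigma\in[e^{-L},1]$ with $\Prob(|F_f(U,\sigma)-d|<\frac12)\ge\frac12$.

\begin{corollary}\label{cor:depth}
There are universal constants $c,C>0$ such that, for all $d\ge1$ and $K\ge1/c$,
\[
c\,dK\le L^*(d,K)\le C\,d^{11}K\log(2dK).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:lower} with $k=1$ and Theorem~\ref{thm:upper}, both with $\eta=1/4$. If no $\sigma\in[e^{-L},1]$ works, the integral in Theorem~\ref{thm:upper} is at least $L/2$.
\end{proof}

By Proposition~\ref{prop:lidl}, the corresponding depth for the regression is at most $3d\log(5K)$.

\section{Conclusions, Limitations, and Future Work}

We have shown that preserving dimension is not enough for an encoder to preserve FLIPD estimates at moderate noise. For fixed $d$, passing from the regression to a single derivative raises the worst-case value of $\log(1/\sigma)$ from $\mathcal{O}(\log K)$ to $K$, up to a logarithmic factor.

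These are worst-case statements about exact scores and uniform data. Our constant $c$ is very small, and we make no claim that trained autoencoders resemble the example. The lower bound concerns noise levels chosen independently of the query point, as in the Stable Diffusion experiments of \cite{flipd}. It does not cover rules, such as knee detection, that inspect the whole curve of each point, and Proposition~\ref{prop:lidl} shows that the whole curve does determine $d$. Two gaps remain in Corollary~\ref{cor:depth}: the logarithm, which we expect to be unnecessary, and the power of $d$, which we have not optimized.

{\small
\begin{thebibliography}{99}
\bibitem{acerbi} E.~Acerbi and N.~Fusco. Semicontinuity problems in the calculus of variations. \emph{Arch. Rational Mech. Anal.}, 86, 1984.
\bibitem{cglt} V.~Chousionis, J.~Garnett, T.~Le, and X.~Tolsa. Square functions and uniform rectifiability. \emph{Trans. Amer. Math. Soc.}, 368, 2016.
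\bibitem{davidsemmes} G.~David and S.~Semmes. \emph{Analysis of and on Uniformly Rectifiable Sets}. AMS, 1993.
\bibitem{nice} L.~Dinh, D.~Krueger, and Y.~Bengio. NICE: Non-linear independent components estimation. arXiv:1410.8516, 2014.
\bibitem{dorronsoro} J.~R. Dorronsoro. A characterization of potential spaces. \emph{Proc. Amer. Math. Soc.}, 95, 1985.
\bibitem{garnett} J.~Garnett. Positive length but zero analytic capacity. \emph{Proc. Amer. Math. Soc.}, 24, 1970.
\bibitem{hajlasz} P.~Haj{\l}asz. Sobolev spaces on an arbitrary metric space. \emph{Potential Anal.}, 5, 1996.
\bibitem{hytonen} T.~Hyt\"onen and A.~Naor. Heat flow and quantitative differentiation. \emph{J. Eur. Math. Soc.}, 21, 2019.
\bibitem{jones} P.~W. Jones. Rectifiable sets and the traveling salesman problem. \emph{Invent. Math.}, 102, 1990.
\bibitem{flipd} H.~Kamkari, B.~L. Ross, R.~Hosseinzadeh, J.~C. Cresswell, and G.~Loaiza-Ganem. A geometric view of data complexity: Efficient local intrinsic dimension estimation with diffusion models. In \emph{NeurIPS}, 2024.
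\bibitem{kirszbraun} M.~D. Kirszbraun. \"Uber die zusammenziehende und Lipschitzsche Transformationen. \emph{Fund. Math.}, 22, 1934.
\bibitem{leung} K.~K. Leung, R.~Hosseinzadeh, and G.~Loaiza-Ganem. On convolutions, intrinsic dimension, and diffusion models. \emph{TMLR}, 2025.
\bibitem{nesterov} Y.~Nesterov and A.~Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{quantifying} Quantifying unrectifiability using Jones' square function. Preprint, arXiv:2612.41876.
\bibitem{rombach} R.~Rombach, A.~Blattmann, D.~Lorenz, P.~Esser, and B.~Ommer. High-resolution image synthesis with latent diffusion models. In \emph{CVPR}, 2022.
\bibitem{schulte} R.~Schulte and D.~R\"ugamer. Rethinking intrinsic dimension estimation in neural representations. In \emph{AISTATS}, 2026.
\bibitem{seo} J.~Seo, W.~Jeong, and J.~Kim. Minimax rate for diffusion-guided local intrinsic dimension estimation based on Fokker-Planck equation. arXiv:2609.04822, 2026.
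\bibitem{stein} E.~M. Stein and J.-O. Str\"omberg. Behavior of maximal functions in $\R^n$ for large $n$. \emph{Ark. Mat.}, 21, 1983.
\bibitem{lidl} P.~Tempczyk, R.~Michaluk, {\L}.~Garncarek, P.~Spurek, J.~Tabor, and A.~Goli\'nski. LIDL: Local intrinsic dimension estimation using approximate likelihood. In \emph{ICML}, 2022.
\bibitem{wiener} P.~Tempczyk, {\L}.~Garncarek, D.~Filipiak, and A.~Kurpisz. A Wiener process perspective on local intrinsic dimension estimation methods. Preprint, 2024.
\end{thebibliography}
}

\appendix

\section{Explicit Formulas}\label{app:formulas}

We write $\|\cdot\|$ for Euclidean and operator norms and $|\cdot|$ for the Lebesgue measure of a set. Define
\[
\G_\sigma(x):=e^{-\|x\|^2/(2\sigma^2)},\qquad
Z_f(u,\sigma):=\int_{\Omega_d}\G_\sigma\big(f(v)-f(u)\big)\rd v=(2\pi\sigma^2)^{D/2}\varrho\big(f(u),\log\sigma\big).
\]
Let $\langle\cdot\rangle$ denote the average over $v\in\Omega_d$ with weight $\G_\sigma(f(v)-f(u))/Z_f(u,\sigma)$. Then
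\begin{equation}\label{eq:moment}
F_f(u,\sigma)=\sigma\frac{\partial}{\partial\sigma}\log Z_f(u,\sigma)=\sigma^{-2}\big\langle\|f(v)-f(u)\|^2\big\rangle\ge0.
\end{equation}

\paragraph{Finite differences} The derivative of $\sigma^2F_f$ with respect to $\sigma^{-2}$ is minus half a variance, so $\sigma^2F_f$ is nondecreasing in $\sigma$. Hence, for $0\le t'\le t$, we have $F_f(u,e^{t'}\sigma)\ge e^{-2t}F_f(u,\sigma)$ and $F_f(u,e^{-t'}\sigma)\le e^{2t}F_f(u,\sigma)$. Integrating over $t'$ gives
\begin{equation}\label{eq:differences}
\frac{e^{-2t}}{t}\log\frac{Z_f(u,\sigma)}{Z_f(u,e^{-t}\sigma)}\le F_f(u,\sigma)\le\frac{e^{2t}}{t}\log\frac{Z_f(u,e^t\sigma)}{Z_f(u,\sigma)}.
\end{equation}

\paragraph{Products} If $f(u_1,u_2)=(f_1(u_1),f_2(u_2))$, then $Z_f$ factorizes and $F_f=F_{f_1}+F_{f_2}$. If both factors have distortion at most $K$, so does $f$.

\paragraph{The identity} We have $\sigma^{-d}Z_\id(u,\sigma)=\int_{(\Omega_d-u)/\sigma}\G_1$, which is nonincreasing in $\sigma$ because $\Omega_d$ is convex. Therefore
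\begin{equation}\label{eq:identity}
F_\id\le d,\qquad Z_\id(u,a\sigma)\le a^dZ_\id(u,\sigma)\quad\text{for }a\ge1.
\end{equation}
Finally, \eqref{eq:encoder} gives
\begin{equation}\label{eq:sandwich}
Z_\id(u,\sigma/K)\le Z_f(u,\sigma)\le Z_\id(u,\sigma).
\end{equation}

\section{Proofs and Derivations}

Besides standard calculus for Lipschitz maps, we use two published results.
\begin{itemize}
\item \emph{Kirszbraun's theorem} \cite{kirszbraun}. A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same Lipschitz constant.
\item \emph{The Stein--Str\"omberg inequality} \cite{stein}. For $\varphi\in L^1(\R^d)$, let $\mathcal M\varphi(z)$ be the supremum of the averages of $|\varphi|$ over Euclidean balls centred at $z$. Then $|\{\mathcal M\varphi>s\}|\le Cd\|\varphi\|_{L^1}/s$ for all $s>0$, with $C$ universal. By a linear change of variables, the same holds for the dilates of any fixed centred ellipsoid.
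\end{itemize}

\subsection{Proof of Proposition~\ref{prop:lidl}}\label{app:lidl}

For $\sigma\le1$, the set $\Omega_d$ contains a cube of side $\sigma/K$ containing $u$. Thus \eqref{eq:sandwich} gives
\[
e^{-d/2}(\sigma/K)^d\le Z_f(u,\sigma)\le(2\pi\sigma^2)^{d/2}.
\]
As $\delta$ ranges over $(-\infty,0]$, the quantity $\log Z_f(u,e^\delta)-d\delta$ therefore stays in an interval of length $d\log(\sqrt{2\pi e}\,K)\le d\log(5K)$. Its increment from $-L$ to $0$ is $L(\overline F_f(u,L)-d)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We need two lemmas. The first says that a graph which is nearly flat at scale $\sigma$ cannot raise FLIPD by much. We write $C_k$ for constants depending only on $k$.

\begin{lemma}\label{lem:flat}
Let $f(u)=(u,h(u))$ be an encoder on $\Omega_k$ of distortion at most $K$. Fix $u\in\Omega_k$ and $\sigma>0$.
\begin{enumerate}
\item[(a)] Let $0<\beta\le1/(2k)$. If $\|h(v)-h(u)\|\le\beta\sigma$ for all $v\in\Omega_k$ with $\|v-u\|\le\sigma/\beta$, then $F_f(u,\sigma)\le k+C_k\beta$.
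\item[(b)] If $h$ is $C^2$ and $\|\nabla^2h\|\le b$, then $F_f(u,\sigma)\le k+C_kK^kb\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:moment}, \eqref{eq:identity} and Markov's inequality, the points with $\|v-u\|>\sigma/\beta$ contribute at most a fraction $k\beta^2$ of $Z_\id(u,\sigma)$. Hence
\[
Z_f(u,\sigma)\ge e^{-\beta^2/2}(1-k\beta^2)Z_\id(u,\sigma),\qquad Z_f(u,e^\beta\sigma)\le e^{k\beta}Z_\id(u,\sigma).
\]
Now \eqref{eq:differences} with $t=\beta$ gives $F_f\le e^{2\beta}(k+\beta/2+2k\beta)$.

(b) Put $r(v)=\|f(v)-f(u)\|/\sigma$. The vector field $(v-u)e^{-r^2/2}$ has nonnegative flux out of $\Omega_k$, so the divergence theorem gives $\langle(v-u)\cdot\nabla(r^2/2)\rangle\le k$. By Taylor's theorem, $\nabla f(v)(v-u)$ differs from $f(v)-f(u)$ by at most $b\|v-u\|^2/2\le b\sigma^2r^2/2$. Thus $(v-u)\cdot\nabla(r^2/2)\ge r^2-b\sigma r^3/2$, and
\[
F_f=\langle r^2\rangle\le k+\tfrac12b\sigma\langle r^3\rangle.
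\]
Since $r^3e^{-r^2/2}\le Ce^{-r^2/8}$, equations \eqref{eq:identity} and \eqref{eq:sandwich} give $\langle r^3\rangle\le CZ_\id(u,2\sigma)/Z_\id(u,\sigma/K)\le C(2K)^k$.
\end{proof}

The second lemma hides $k$ dimensions over $n$ generations of scales.

\begin{lemma}\label{lem:block}
For every $k\ge1$ and $\eta\in(0,1)$ there are integers $N\ge5$ and $m$, and a constant $C$, such that the following holds. Let $n\ge1$, and let either $\rho=N$ or $0<\rho\le1/N$. There is a $C^\infty$ map $h:\R^k\to\R^m$ with
\begin{equation}\label{eq:hbounds}
\|h\|\le2\rho,\qquad\|\nabla h\|\le Cn,\qquad\|\nabla^2h\|\le CnN^n/\rho,
\end{equation}
whose graph $f(u)=(u,h(u))$ over $\Omega_k$ satisfies:
\begin{enumerate}
\item[(i)] $\Prob(F_f(U,\sigma)\le k+\eta)\ge1-\eta$ for every $\sigma>0$.
\item[(ii)] $\Prob(F_f(U,\sigma)\le\eta)\ge1-\eta$ for every $\sigma\in[\rho N^{-n},\rho/N]$. If $\rho=N$, this holds for every $\sigma\ge\rho N^{-n}$.
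\end{enumerate}
\end{lemma}

\begin{proof}
Let $q=\lceil300k/\eta^2\rceil$. Let $M\ge q^8$ be an integer, taken sufficiently large in terms of $k$ and $\eta$, and set
\[
N=M^q,\qquad\beta=M^{-1/4}\le q^{-2},\qquad\gamma=\frac1{q^2n}.
\]

\emph{Step 1: nested clusters.} For $w\in\R^k$, let $w^{(j)}=\lfloor N^jw\rfloor\bmod N$ be the vector of $j$th digits in base $N$. Index an orthonormal basis $(e_a)$ of $\R^{N^k}$ by digit vectors, and define
\[
H_0(w)=\sum_{j=1}^nN^{1-j}e_{w^{(j)}}.
\]
Summing geometric series shows that $1/2\le\|H_0\|\le2$. It also shows that, if the digits of $w$ and $w'$ first differ at position $j\in\{1,\dots,n\}$, then
\begin{equation}\label{eq:digits}
N^{1-j}\le\|H_0(w)-H_0(w')\|\le2N^{1-j}.
\end{equation}
Put $a_j=\gamma N^{-j}+\beta N^{-n}$. For $t\in\{1,2,3\}$, let $G_t$ be the set of $w$ all of whose coordinates are at distance at least $ta_j$ from $N^{-j}\Z$, for each $j=1,\dots,n$. Two points of $G_1$ with different $j$th digits are at least $2\gamma N^{-j}$ apart. So $H_0$ is $(N/\gamma)$-Lipschitz on $G_1$.

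Extend $H_0|_{G_1}$ by Kirszbraun's theorem, project its values onto the ball of radius $2$, and convolve with a standard mollifier of radius $\beta N^{-n}$. The resulting map $H$ satisfies
\[
\|H\|\le2,\qquad\|\nabla H\|\le Cn,\qquad\|\nabla^2H\|\le CnN^n.
\]
For $t=1,2$, the ball of radius $\beta N^{-n}$ around a point of $G_{t+1}$ lies in $G_t$, and $H_0$ is constant on it. Hence $H=H_0$ on $G_2$, and $H$ is constant on this ball around every point of $G_3$.

\emph{Step 2: staggered slabs.} For $i=1,\dots,q$, let slab $i$ consist of the $u\in\Omega_k$ with $u_1\in J_i=[(i-1)/q,i/q]$. Let $\chi_i:\R\to[0,1]$ be smooth, supported in the interior of $J_i$, and equal to $1$ at the points of $J_i$ at distance at least $q^{-2}$ from its endpoints. With $\rho_i=\rho M^{-i}$, define
\[
h(u)=\big(\chi_i(u_1)\,\rho_iH(u/\rho_i)\big)_{i=1}^q\in\R^{qN^k}.
\]
The $q$ components have disjoint supports, and $\rho/N\le\rho_i\le\rho\le N$. This gives \eqref{eq:hbounds}.

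Call a point $u$ of slab $i$ \emph{regular} if $u/\rho_i\in G_3$ and $u_1$ is at distance at least $2q^{-2}$ from the endpoints of $J_i$. Within a slab, each coordinate ranges over an interval of length $\lambda\ge1/q$. The $j$th grid has spacing $x=\rho_iN^{-j}\le1$, and its $3\rho_ia_j$-neighbourhood covers at most a fraction
\[
6\rho_ia_j(\lambda/x+2)/\lambda\le18qa_jN^j
\]
of that interval. These fractions sum to at most $18q(n\gamma+2\beta)\le54/q$. So the points that are not regular have measure at most $(54k+4)/q$.

\emph{Step 3: three kinds of slabs.} Fix $\sigma$. The numbers $\rho_iN^{-j}$, for $1\le i\le q$ and $0\le j\le n$, are distinct terms of a geometric sequence of ratio $M=\beta^{-4}$. At most one of them lies in $(\beta^2\sigma,\sigma/\beta^2)$. Let $E$ be the union of the corresponding slab, if there is one, with the points that are not regular. Then $|E|\le59k/q$. Every other slab $i$ is of one of the following kinds:
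\begin{itemize}
\item \emph{waiting}, if $\rho_i\le\beta^2\sigma$;
\item \emph{active at level $j\in\{1,\dots,n\}$}, if $\rho_iN^{-j}\le\beta^2\sigma$ and $\rho_iN^{1-j}\ge\sigma/\beta^2$;
\item \emph{spent}, if $\rho_iN^{-n}\ge\sigma/\beta^2$.
\end{itemize}
Let $u$ be a regular point of a spent slab. Then $\sigma/\beta\le\beta\rho_iN^{-n}\le q^{-2}$, so $h$ is constant within distance $\sigma/\beta$ of $u$.

Next let $u$ be a regular point of a waiting slab, and suppose $\rho\le1/N$. If $\sigma/\beta\le q^{-2}$, the points of $\Omega_k$ within distance $\sigma/\beta$ of $u$ lie in the same slab, where $\|h\|\le2\beta^2\sigma$. Otherwise $\sigma>\beta^2$, so $\rho\le\beta^4\le\beta^2\sigma$ and $\|h\|\le2\beta^2\sigma$ everywhere.

In all these cases Lemma~\ref{lem:flat}(a) applies, and for large $M$ it gives
\begin{equation}\label{eq:inactive}
F_f(u,\sigma)\le k+\eta.
\end{equation}

\emph{Step 4: the remaining points form clusters.} In a slab $i$ that is active at level $j$, a \emph{cluster} is a nonempty set consisting of the regular points of that slab in one cell of the grid of side $\rho_iN^{-j}$. If $\rho=N$, the regular points of all waiting slabs together form one more cluster. Every cluster $\Gamma$ satisfies
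\begin{equation}\label{eq:clusters}
\operatorname{diam}f(\Gamma)\le(\sqrt k+4)\beta^2\sigma,\qquad
\dist\big(f(v),f(\Gamma)\big)\ge\frac{\sigma}{2\beta^2}\quad\text{for }v\in\Omega_k\setminus(\Gamma\cup E).
\end{equation}
For a cluster in an active slab, the diameter bound follows from \eqref{eq:digits}. For the extra cluster, it follows from $1\le\rho_i\le\beta^2\sigma$ on waiting slabs.

To check the separation, first let $u\in\Gamma$ lie in a slab $i$ that is active at level $j$. Note that $\rho_i\ge\sigma/\beta^2$. There are three cases.
\begin{itemize}
\item If $v$ lies in another slab, the $i$th component of $h$ vanishes at $v$ and has norm at least $\rho_i/2$ at $u$.
\item If $v$ lies in slab $i$, and $u/\rho_i$ and $v/\rho_i$ differ in one of their first $j$ digits, then \eqref{eq:digits} gives distance at least $\rho_iN^{1-j}$.
\item Otherwise, the cells of $u$ and $v$ differ by a nonzero vector of $\rho_i\Z^k$, so $\|u-v\|\ge\rho_i/2$.
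\end{itemize}
If $u$ belongs to the extra cluster, then $v$ is a regular point of an active or spent slab. The argument of the first case applies with $u$ and $v$ exchanged. This proves \eqref{eq:clusters}.

\emph{Step 5: FLIPD is small on clusters.} For $u\in\Gamma$, the diameter bound gives $Z_f(u,\sigma)\ge|\Gamma|/2$. Split the average in \eqref{eq:moment} according to whether $v\in\Gamma$, and use $r^2e^{-r^2/2}\le2e^{-r^2/4}$. This yields
\[
\sum_\Gamma\int_\Gamma F_f(u,\sigma)\rd u\le C_k\beta^4+4\int_{\Omega_k}\sum_{\Gamma\not\ni v}\exp\Big(-\frac{\dist(f(v),f(\Gamma))^2}{4\sigma^2}\Big)\rd v.
\]
Fix $v$. By \eqref{eq:clusters}, at most one cluster in the inner sum is at distance less than $\sigma/(8\beta^2)$, and there is none unless $v\in E$.

To handle the other clusters, note that cells in active slabs have side at least $\sigma/N$, and that $f$ does not shrink distances. So at most $1+q(2rN+2)^k$ clusters are within distance $r\sigma$. Their total contribution is therefore at most
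\[
\sum_{r\ge\lfloor\sqrt M/8\rfloor}\Big(1+q\big(2(r+1)M^q+2\big)^k\Big)e^{-r^2/4}.
\]
This tends to $0$ as $M\to\infty$ and does not depend on $n$, $\rho$, $\sigma$ or $v$. For large $M$ we conclude that
\[
\sum_\Gamma\int_\Gamma F_f(u,\sigma)\rd u\le4|E|+4k/q\le240k/q.
\]
By Markov's inequality, the set $E$ and the cluster points with $F_f>\eta$ together have measure at most $59k/q+240k/(q\eta)\le\eta$.

Every point outside $E$ either satisfies \eqref{eq:inactive} or lies in a cluster, which proves (i). If $\sigma\ge\rho N^{-n}$, no slab is spent. If $\sigma\le\rho/N$, no slab is waiting. So under the hypotheses of (ii), every point outside $E$ lies in a cluster, which proves (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:block} with $\eta/4$ in place of $\eta$. All constants below depend only on $k$ and $\eta$, and $K$ is large in terms of them. Take $n=\lfloor c_1K\rfloor\ge3$, with $c_1>0$ small enough that the graphs from the lemma have distortion at most $K$. Put $\zeta=N^{-(n-1)}$ and $p=\lfloor d/k\rfloor$.

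Split the first $pk$ coordinates into $p$ blocks of size $k$. Encode block $i$ by the graph from the lemma with $\rho=N\zeta^{i-1}$, which equals $N$ for $i=1$ and is at most $1/N$ otherwise. Leave the other coordinates unchanged. After reordering the outputs, this defines a smooth graph $f$ of distortion at most $K$ with $D=d+pm$. If $F_i$ denotes FLIPD for block $i$, then Appendix~\ref{app:formulas} gives
\[
F_f\le d-pk+\sum_{i=1}^pF_i.
\]

Part (ii) of the lemma applies to block $1$ for $\sigma\ge\zeta$, and to block $i\ge2$ for $\sigma\in[\zeta^i,\zeta^{i-1}]$. Given $\sigma\ge\zeta^p$, choose a block $i$ whose range contains $\sigma$. With probability at least $1-3\eta/4$, we have $F_i\le\eta/4$ and, by part (i), $F_{i\pm1}\le k+\eta/4$ whenever these blocks exist.

The other blocks obey deterministic bounds. For $j\ge i+2$, the map $h$ of block $j$ varies by at most $4N\zeta^{j-1}\le4N\zeta^{j-i-1}\sigma$. So Lemma~\ref{lem:flat}(a) gives $F_j\le k+C\zeta^{j-i-1}$. For $j\le i-2$, we have $\sigma\le\zeta^{i-1}$, and \eqref{eq:hbounds} gives $\sigma\|\nabla^2h\|\le Cn\zeta^{i-j-1}$. So Lemma~\ref{lem:flat}(b) gives $F_j\le k+CK^{k+1}\zeta^{i-j-1}$.

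These excesses over $k$ sum to at most $CK^{k+1}\zeta$. Since $\zeta$ is exponentially small in $K$, this is at most $\eta/4$. Hence $F_f\le d-k+\eta$ with probability at least $1-\eta$. Finally, $p\ge d/(2k)$ implies $\zeta^p\le e^{-cdK}$ for a suitable $c>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Here $C$ denotes universal constants. For $A\in\R^{m\times d}$ with $m\ge d$ and singular values $\lambda_1,\dots,\lambda_d$, put
\[
S=\big(I_d+(A^\top A)^{1/2}\big)^{1/2},\qquad T=\big(I_m+(AA^\top)^{1/2}\big)^{1/2}.
\]
In bases of singular vectors, $A$ is diagonal, $S=\diag(\sqrt{1+\lambda_i})$ and $T=S\oplus I_{m-d}$. We measure a perturbation $A'-A$ by the norm of $T^{-1}(A'-A)S^{-1}$. Lemma~\ref{lem:potential} shows that a potential of linear growth controls this norm. Lemma~\ref{lem:model} shows that this norm controls Gaussian integrals.

The potential is
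\[
\Phi(A)=\max_{\|Y\|<1}\big\{\operatorname{tr}(Y^\top A)+\log\det(I_d-Y^\top Y)\big\}.
\]
It is convex and satisfies $0\le\Phi(A)\le\|A\|_*$. The objective is strictly concave and tends to $-\infty$ at the boundary, so it has a unique maximizer $Y_A$. Define
\[
\Delta(A',A)=\Phi(A')-\Phi(A)-\operatorname{tr}\big(Y_A^\top(A'-A)\big)\ge0.
\]

\begin{lemma}\label{lem:potential}
For all $A,A'\in\R^{m\times d}$ and $s\in(0,1/2]$,
\[
\|T^{-1}(A'-A)S^{-1}\|\le2s+\Delta(A',A)/s.
\]
\end{lemma}

\begin{proof}
Let $\Sigma(Y)=\left(\begin{smallmatrix}I_m&Y\\Y^\top&I_d\end{smallmatrix}\right)$. This matrix is positive definite exactly when $\|Y\|<1$, and its determinant is $\det(I_d-Y^\top Y)$.

Work in bases of singular vectors of $A$. The stationarity condition $A=2Y(I_d-Y^\top Y)^{-1}$ is solved by the diagonal matrix with entries $y_i\in[0,1)$ such that $\lambda_i=2y_i/(1-y_i^2)$. This matrix is therefore $Y_A$. Its entries satisfy
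\[
(1+\lambda_i)(1-y_i)=1-y_i+\frac{2y_i}{1+y_i}\ge1.
\]
Since $\left(\begin{smallmatrix}1&y_i\\y_i&1\end{smallmatrix}\right)\succeq(1-y_i)I_2$, it follows that $\Sigma:=\Sigma(Y_A)\succeq J^2$, where $J=T^{-1}\oplus S^{-1}$.

For unit vectors $a\in\R^m$ and $b\in\R^d$, put $X=T^{-1}ab^\top S^{-1}$. Then
\[
\Sigma(Y_A+sX)=\Sigma^{1/2}(I+s\Xi)\Sigma^{1/2},\qquad
\Xi=\Sigma^{-1/2}J\begin{pmatrix}0&ab^\top\\ba^\top&0\end{pmatrix}J\Sigma^{-1/2}.
\]
The symmetric matrix $\Xi$ has rank $2$ and norm at most $1$. Thus $\|Y_A+sX\|<1$. Using $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get
\[
\log\det\Sigma(Y_A+sX)\ge\log\det\Sigma+s\operatorname{tr}\Xi-2s^2.
\]
Stationarity at $Y_A$ gives $\operatorname{tr}\Xi=-\operatorname{tr}(X^\top A)$. Inserting $Y_A+sX$ in the definition of $\Phi(A')$ therefore yields
\[
\Delta(A',A)\ge s\,a^\top T^{-1}(A'-A)S^{-1}b-2s^2.
\]
Maximize over $a$ and $b$.
\end{proof}

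\begin{lemma}\label{lem:model}
Let $0<\kappa\le1$ and $0<\alpha\le1/2$, and suppose that $\lambda_i\ge\kappa$ for all $i$. Let $g(u)=Au+TW(Su)$, where $W:\R^d\to\R^m$ is $(\alpha\kappa/2)$-Lipschitz. Put $V(\tau)=(2\pi\tau^2)^{d/2}/\prod_i\lambda_i$. Then, for all $u,u'\in\R^d$, $y\in\R^m$ and $\tau>0$, we have $\|g(u)-g(u')\|\ge\kappa\|u-u'\|/4$ and
\[
\int_{\R^d}\G_\tau\big(g(v)-y\big)\rd v\le e^{Cd\alpha}V(\tau),\qquad
\int_{\R^d}\G_\tau\big(g(v)-g(u)\big)\rd v\ge e^{-Cd\alpha}V(\tau).
\]
\end{lemma}

\begin{proof}
In bases of singular vectors, split $g=(g_1,g_2)$ and $W=(W_1,W_2)$ along $\R^d\oplus\R^{m-d}$. Let $\Theta=\diag(\lambda_i/(1+\lambda_i))\succeq(\kappa/2)I_d$. Then
\[
g_1=S\circ(\id+W_1\circ\Theta^{-1})\circ\Theta S,\qquad g_2=W_2\circ S.
\]
The map $W_1\circ\Theta^{-1}$ is $\alpha$-Lipschitz. So $g_1$ is a bi-Lipschitz bijection of $\R^d$, and its Jacobian determinant lies between $(1-\alpha)^d\prod_i\lambda_i$ and $(1+\alpha)^d\prod_i\lambda_i$ almost everywhere. Since $S\succeq I_d$,
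\[
\|g_1(u)-g_1(v)\|\ge\frac\kappa4\|S(u-v)\|,\qquad\text{and hence}\qquad\|g_2(u)-g_2(v)\|\le2\alpha\|g_1(u)-g_1(v)\|.
\]
The first inequality gives the lower bound on distances. For the first integral, discard $g_2$ and substitute $z=g_1(v)$. For the second, use $\|g(v)-g(u)\|^2\le(1+4\alpha^2)\|g_1(v)-g_1(u)\|^2$ and make the same substitution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $c_0>0$ be a small universal constant, fixed in Step 4, and set
\[
\varepsilon=\frac{c_0\eta^2}{d},\qquad\alpha=\frac\varepsilon d,\qquad\kappa=\sqrt\alpha,\qquad s=\frac{\alpha\kappa}{40d}.
\]
Let $\Lambda=2^\ell$ be the least power of two above $(2dK/\eta)^{C_0}$. The universal constant $C_0$ is chosen after $c_0$, and ``for large $\Lambda$'' means for large enough $C_0$.

\emph{Step 1: a martingale that cannot degenerate.} Define $\hat f(u)=(f(u),\kappa u)\in\R^m$, where $m=D+d$. This encoder has distortion at most $2K$. By \eqref{eq:encoder}, its squared distances lie between $1$ and $1+\alpha$ times those of $f$. Therefore
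\begin{equation}\label{eq:hat}
Z_{\hat f}(u,\tau)\le Z_f(u,\tau)\le Z_{\hat f}\big(u,\tau\sqrt{1+\alpha}\big).
\end{equation}
Every average of $\nabla\hat f$ contains the block $\kappa I_d$, so its singular values lie in $[\kappa,2K]$.

Translate the dyadic grid by a uniformly random $\omega\in[0,1)^d$. For $j\ge0$, let $A_j(u)$ be the average of $\nabla\hat f$ over $Q\cap\Omega_d$, where $Q$ is the grid cube of side $2^{-j}$ containing $u$. For each $\omega$, the sequence $A_j(U)$ is a martingale. The linear term of $\Delta$ therefore integrates to zero, and
\[
\mathcal E_j:=\int_{\Omega_d}\Delta(A_{j+4\ell},A_j)=\int_{\Omega_d}\Phi(A_{j+4\ell})-\int_{\Omega_d}\Phi(A_j).
\]
Note that $\|\nabla f\|_*\ge d$ almost everywhere. By Jensen's inequality, $0\le\int\Phi(A_j)\le\E\|\nabla\hat f(U)\|_*\le2\,\E\|\nabla f(U)\|_*$. Telescoping gives
\begin{equation}\label{eq:budget}
\sum_{j\ge0}\mathcal E_j\le8\ell\,\E\|\nabla f(U)\|_*.
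\end{equation}

Now fix $\omega$ and $j$, put $R=2^{-j}$, and fix $\sigma\in(R/(2\Lambda^2),R/\Lambda^2]$. A point $u$ lies in a grid cube $Q$ of side $R$ and in a grid cube $P$ of side $R/\Lambda$. Call $u$ \emph{well placed} if
\[
\dist(u,\partial Q)\ge\frac R{8d}\qquad\text{and}\qquad\dist(u,\partial P)\ge\frac R{8d\Lambda}.
\]
For a grid cube $Q\subseteq\Omega_d$ of side $R$, let $A$ be the value of $A_j$ on $Q$, and put $\mathcal E_Q=\int_Q\Delta(A_{j+4\ell},A)$. Steps 2 to 4 prove that
\begin{equation}\label{eq:local}
\big|\{u\in Q:\ u\text{ is well placed and }|F_f(u,\sigma)-d|>\eta\}\big|\le\frac{Cd}{\varepsilon s^2}\,\mathcal E_Q.
\end{equation}
In these steps $S$, $T$ and $V$ are those associated with $A$.

\emph{Step 2: Lipschitz truncation.} Let $\bar f(u)$ be the average of $\hat f$ over the axis-parallel cube of side $w=R/\Lambda^3$ centred at $u$. We use $\bar f$ only where this cube lies inside $Q$. It is $C^1$ there, and for large $\Lambda$,
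\begin{equation}\label{eq:close}
\|\bar f-\hat f\|\le K\sqrt d\,w\le\alpha\sigma/2.
\end{equation}
The difference $\nabla\hat f-A_{j+4\ell}$ has norm at most $4K$, and it has mean zero on each grid cube of side $w/\Lambda$ in $Q$. Those grid cubes that lie entirely inside the averaging cube cover all but a fraction $2d/\Lambda$ of it. So $\nabla\bar f$ differs from the corresponding average of $A_{j+4\ell}$ by at most $8dK/\Lambda$, which is at most $s$ for large $\Lambda$.

Let $\varphi$ be the same moving average applied to $s^{-1}\mathbf 1_Q\,\Delta(A_{j+4\ell},A)$. Since $S^{-1}$ and $T^{-1}$ are contractions, Lemma~\ref{lem:potential} gives
\[
\|T^{-1}(\nabla\bar f-A)S^{-1}\|\le3s+\varphi,\qquad\int_{\R^d}\varphi=\mathcal E_Q/s.
\]
Let $B$ be the set of $u$ for which the average of $\varphi$ over some ellipsoid $\{v:\|S(v-u)\|\le r\}$ exceeds $s$. By the Stein--Str\"omberg inequality,
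\begin{equation}\label{eq:B}
|B|\le Cd\,\mathcal E_Q/s^2.
\end{equation}

Fix a grid cube $P\subseteq Q$ of side $R/\Lambda$ that contains a well-placed point, and put
\[
\Psi(z)=T^{-1}\big(\bar f(S^{-1}z)-AS^{-1}z\big).
\]
We claim that $\Psi$ is $20ds$-Lipschitz on $S(P\setminus B)$. Take $z,z'$ in this set, and let $a=\|z-z'\|\le\sqrt{3Kd}\,R/\Lambda$. Consider the balls of radius at most $(d+1)a$ centred at $z$ or $z'$. For large $\Lambda$, their preimages under $S$ lie in the region where we use $\bar f$, because $P$ contains a point at distance at least $R/(8d)$ from $\partial Q$. By the definition of $B$, the average of $\|\nabla\Psi\|$ over each such ball is at most $4s$.

Let $\overline\Psi(y)$ be the average of $\Psi$ over the ball of radius $da$ around $y$. Integrating along rays from $z$ gives $\|\overline\Psi(z)-\Psi(z)\|\le4sda$, and likewise at $z'$. For $y$ on the segment from $z$ to $z'$, the ball of radius $da$ around $y$ lies in the ball of radius $(d+1)a$ around $z$. The ratio of their volumes is $(1+1/d)^d\le e$, so $\|\nabla\overline\Psi(y)\|\le4es$. Altogether,
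\[
\|\Psi(z)-\Psi(z')\|\le4s(2d+e)a\le20dsa,
\]
as claimed.

Since $20ds=\alpha\kappa/2$, Kirszbraun's theorem provides a map $g(u)=Au+TW(Su)$ that satisfies the hypotheses of Lemma~\ref{lem:model} and equals $\bar f$ on $P\setminus B$.

\emph{Step 3: from $g$ back to $\hat f$.} Fix $\tau\in[\sigma/2,2\sigma]$, and put $\tau_\pm=\tau(1+\alpha)^{\pm1/2}$. If $\|x-x'\|\le\alpha\sigma$, then $\|x\|^2\le(1+\alpha)\|x'\|^2+2\alpha\sigma^2$, and the same holds with $x$ and $x'$ exchanged. Consequently,
\begin{equation}\label{eq:kernel}
e^{-C\alpha}\G_{\tau_-}(x')\le\G_\tau(x)\le e^{C\alpha}\G_{\tau_+}(x').
\end{equation}
Recall that $d\alpha=\varepsilon$. By \eqref{eq:close}, \eqref{eq:kernel} and Lemma~\ref{lem:model},
\begin{equation}\label{eq:good}
\int_{P\setminus B}\G_\tau\big(\hat f(v)-y\big)\rd v\le e^{C\varepsilon}V(\tau)\qquad\text{for every }y\in\R^m.
\end{equation}

We next bound the contribution of $P\cap B$ to the integrals for $\hat f$ and for $g$. Define
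\[
\xi(u)=\int_{P\cap B}\Big[\G_\tau\big(\hat f(v)-\hat f(u)\big)+\G_{\tau_-}\big(g(v)-g(u)\big)\Big]\rd v.
\]
Integrate over $u\in P\setminus B$ first, using \eqref{eq:good} for the first term and Lemma~\ref{lem:model} for the second. This gives $\int_{P\setminus B}\xi\le CV(\tau)|P\cap B|$. So $\xi\le\varepsilon V(\tau)$ on $P\setminus B$, except on a set of measure at most $C|P\cap B|/\varepsilon$.

Points outside $P$ are negligible when $u\in P$ is well placed. Both $\hat f$ and $g$ multiply distances by at least $\kappa/4$, so these points contribute to either integral at most
\[
\int_{\|x\|\ge R/(8d\Lambda)}\G_\tau(\kappa x/4)\rd x
\le\Big(\frac{12K}{\kappa}\Big)^d\exp\Big(-\Big(\frac{\kappa\Lambda}{128d}\Big)^2\Big)V(\tau)\le\varepsilon V(\tau).
\]
For the first inequality, write $\G_\tau=\G_{\sqrt2\tau}^2$, bound one factor by its maximum on the region, and integrate the other, using $\tau\le2R/\Lambda^2$ and $\prod_i\lambda_i\le(2K)^d$. The second inequality holds for large $\Lambda$.

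Now let $u\in P\setminus B$ be well placed, with $\xi(u)\le\varepsilon V(\tau)$. Adding the three contributions gives
\[
Z_{\hat f}(u,\tau)\le(e^{C\varepsilon}+2\varepsilon)V(\tau).
\]
In the other direction, \eqref{eq:close}, \eqref{eq:kernel} and Lemma~\ref{lem:model} give
\[
Z_{\hat f}(u,\tau)\ge e^{-C\alpha}\int_{P\setminus B}\G_{\tau_-}\big(g(v)-g(u)\big)\rd v\ge e^{-C\alpha}\big(e^{-C\varepsilon}-2\varepsilon\big)V(\tau).
\]
Sum the exceptional sets over the disjoint cubes $P$. We conclude that
\begin{equation}\label{eq:power}
\big|\log Z_{\hat f}(u,\tau)-\log V(\tau)\big|\le C\varepsilon
\end{equation}
for all well-placed $u\in Q$ outside a set of measure at most $C|B|/\varepsilon$.

\emph{Step 4: from densities to FLIPD.} Let $t=\eta/(10d)$. Apply \eqref{eq:power} at six values of $\tau$, namely $e^{-t}\sigma$, $\sigma$, $e^t\sigma$ and their multiples by $\sqrt{1+\alpha}$. By \eqref{eq:hat}, for well-placed $u$ outside the six exceptional sets, \eqref{eq:power} also holds for $Z_f$ at the first three values. Since $V(\tau)$ is proportional to $\tau^d$, equation \eqref{eq:differences} gives
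\[
e^{-2t}(d-C\varepsilon/t)\le F_f(u,\sigma)\le e^{2t}(d+C\varepsilon/t).
\]
Here $\varepsilon/t=10c_0\eta$ and $d(e^{2t}-1)\le\eta/4$. So $|F_f(u,\sigma)-d|\le\eta$ once $c_0$ is small enough. Together with \eqref{eq:B}, this proves \eqref{eq:local}.

\emph{Step 5: summing over scales.} Each fixed $u$ is well placed with probability at least $1/2$ over $\omega$, whereas $F_f(u,\sigma)$ does not depend on $\omega$. Outside a boundary layer of measure at most $2dR$, the cube $Q$ containing $u$ lies in $\Omega_d$ for every $\omega$. Summing \eqref{eq:local} over $Q$ and averaging over $\omega$ therefore gives
\[
\Prob\big(|F_f(U,\sigma)-d|>\eta\big)\le2d\,2^{-j}+\frac{Cd}{\varepsilon s^2}\,\E_\omega\mathcal E_j
\qquad\text{for }\sigma\in\big(2^{-j-1}\Lambda^{-2},\,2^{-j}\Lambda^{-2}\big].
\]
Each of these ranges has length $\log2$ in $\delta=\log\sigma$. The remaining range $\sigma\in(\Lambda^{-2},1]$ has length at most $2\ell$. By \eqref{eq:budget}, the integral in the theorem is thus at most
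\[
2\ell+4d+\frac{Cd\ell}{\varepsilon s^2}\,\E\|\nabla f(U)\|_*.
\]
The theorem follows, because $d/(\varepsilon s^2)\le Cd^{10}\eta^{-8}$, $\ell\le C\log(2dK/\eta)$, and $d\le\E\|\nabla f(U)\|_*\le dK$.
\end{proof}

\end{document}
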